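# How Many Epiphanies Does It Take to Learn a Halfspace?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the oracle epiphany model of Huang et al. [2016], a labeler abstains on each of $K$ hidden regions until some query there, with probability $\beta$, unlocks the whole region. Existing bounds pay $K/\beta$ queries, enough to unlock every region. We ask how many epiphanies a learner really has to pay for. For learning a homogeneous halfspace to error $\epsilon$ under the Gaussian distribution on $\mathbb R^d$, with arbitrary regions, the answer as $\beta\to0$ is
$$\Theta\Big(\min\Big\{K,\ d\log\tfrac1\epsilon,\ \sqrt{\log\tfrac1\epsilon\cdot\log\tfrac K\epsilon}\Big\}\Big).$$
At fixed accuracy, $O(\sqrt{\log K})$ epiphanies therefore suffice in every dimension. We also determine the total query complexity for all $\beta$, up to a factor of $\log K$. Over a wide range it is $\Theta(\sqrt{Kd\log(1/\epsilon)/\beta})$.

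## 1 Introduction

Active learning theory measures progress in labels, each worth at most one bit. Human annotators do not supply information so evenly. They set aside a family of borderline items and later settle the whole family at once [Kulesza et al., 2014]. Someone tagging articles as *politics vs. others* may hesitate over satire, court rulings and obituaries. Once she makes up her mind about satire, she can label all of it.

Huang et al. [2016] modeled this with $K$ hidden regions, each unlocked with probability $\beta$ by every new query inside it. Their analysis treats epiphany as a delay. It adds a term of order $K/\beta$ to the query complexity, up to logarithms and the disagreement coefficient, and they conjecture a matching lower bound. Alternatively, a learner can ignore the regions and buy each label for $1/\beta$ queries. For halfspaces, the better of these two strategies pays $\min\{K,d\log(1/\epsilon)\}/\beta$, and we know of no better published bound.

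An epiphany, however, unlocks a set of positive measure, and such a set may say a great deal about the target elsewhere. How much is one epiphany worth? The question is delicate because the learner neither chooses nor sees the unlocked set, and an adversary who knows the target shapes it. This distinguishes epiphany from region queries, where the learner picks the set [Kontonis et al., 2024]. The question does not arise when omissions are independent across points [Angluin and Slonim, 1994] or governed by distance to the boundary [Yan et al., 2016].

We answer it for halfspaces in three steps. (*i*) In Section 3 we show that $O(t)$ epiphanies reduce the problem to about $(\log K)/t$ dimensions, which gives the optimal coefficient of $1/\beta$. (*ii*) In Section 4 we show that margin-based active learning is within a factor $O(\log 2K)$ of optimal for every $\beta$, without knowing $K$ or $\beta$. (*iii*) In Section 5 we prove the lower bounds. In particular, as $\beta\to0$, the conjectured $\Omega(K/\beta)$ holds for halfspaces precisely when $K=O(\log(1/\epsilon))$.

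## 2 Problem Setting

The input space is $\mathbb R^d$, $d\ge2$, with the standard Gaussian distribution $\gamma$. Labels are given by $h_{w^*}$ for an unknown unit vector $w^*$, where $h_w(x)\triangleq\operatorname{sign}(w\cdot x)$ and $\operatorname{sign}(0)=1$. Thus $\operatorname{err}(h_w)=\angle(w,w^*)/\pi$. We assume $\epsilon\le2^{-20}$ and write $L\triangleq\log(1/\epsilon)$. Here $\log$ has base two, and $c,C$ denote positive absolute constants that may change between uses.

The space is partitioned into a known region $\mathbb U^0$ and $K\geq1$ unknown regions $\mathbb U^1,\dots,\mathbb U^K$. They are arbitrary measurable sets, possibly empty, which are fixed in advance and may depend on $w^*$. Each *distinct* query tosses an independent coin with heads probability $\beta\in(0,1]$. A region is *open* once a query in it has come up heads, and *closed* until then. After the toss, the oracle returns the label if the query lies in $\mathbb U^0$ or in an open region, and returns $\bot$ otherwise. This is the realizable case of the model of Huang et al. [2016]. Our upper bounds never use that $\mathbb U^0$ is answered while closed.

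Let $Q=Q(d,K,\beta,\epsilon)$ be the least $n$ for which some learner, making at most $n$ queries, achieves error at most $\epsilon$ with probability at least $3/4$ for every target and partition. The learner may query any point, repeat queries, and output any classifier. Our algorithms draw each query from a distribution of bounded density relative to $\gamma$, so they also run on an unlabeled stream by rejection sampling.

We use the *VC bound*: for a class of sets of VC dimension $D$, a sample of size $C(D+\ln(1/\delta))/q^2$ estimates all their probabilities within $q$, with probability at least $1-\delta$ [Anthony and Bartlett, 1999, Chapter 4].

## 3 The Rare-Epiphany Case

When $\beta$ is small, epiphanies are expensive and further labels from open regions are comparatively cheap. We therefore spend a few epiphanies to open regions very close to the decision boundary, and then find many other boundary points inside those regions. Locating boundary points by bisection is a classical idea [Baum, 1991]. Here only one bisection is paid for in epiphanies.

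To *probe* a point $x$ is to query a uniform point of the ball of radius $\zeta$ around $x$. To *force* $x$ is to probe it until a label is returned, which takes at most $1/\beta$ queries in expectation. An *arc* is a pair of independent standard Gaussian vectors $(g,g')$, with *nodes*
$$x_i\triangleq g\cos(\pi i/T)+g'\sin(\pi i/T),\qquad 0\le i\le T.$$
Almost surely, the labels of the nodes change sign exactly once.

---

**Algorithm 1** COLLAPSE

Input: $K$, $\beta$, and an integer $t\ge\max\{10,\sqrt{\log K}\}$.

Set $\ell=1+\lfloor(\log K)/t\rfloor$, $T=2^{7t}$, $\delta=2^{-t}/10$, $\alpha=\delta/(2K)$, $q=\delta/(2K)^2$, $M=\lceil C(d\ell+t)/q^2\rceil$, $\zeta=\delta/((M+1)T)$.

1. Draw an arc. By bisection with $7t+1$ forced labels, find adjacent nodes with opposite labels.
2. Probe each of these two nodes $\lceil\ln(1/\delta)/\beta\rceil$ times.
3. Draw $M$ new arcs and probe every node $\lceil3/\alpha\rceil$ times. On each arc, *record* the first node $x_i$, if any, for which $x_i$ and $x_{i+1}$ returned opposite labels.
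4. Let $\Sigma$ be the average of $xx^\top$ over recorded nodes. Return the span $F$ of its eigenvectors with eigenvalue at most $2^{-10t}$.

---

The recorded nodes form a set that is extremely thin in the direction $w^*$. The adversary can make this set thin in other directions too. Each additional direction costs a factor $2^{-\Omega(t)}$ in measure, however, so $K$ regions can only pay for $O((\log K)/t)$ of them. Learning in the remaining dimensions takes $O(L+L(\log K)/t)$ forced labels. Balancing this against $t$ gives our first result.

**Theorem 1.** *Let $\mathcal E\triangleq\min\{K,\ dL,\ \sqrt{L\log(K/\epsilon)}\}$. For all $d,K,\beta,\epsilon$,*
$$c\,\frac{\mathcal E}{\beta}\ \le\ Q\ \le\ C\,\frac{\mathcal E}{\beta}+dL\,(2K)^C.$$

**Remark** The last term does not involve $\beta$, so $\beta Q=\Theta(\mathcal E)$ as $\beta\to0$. There are four regimes.

| Number of regions | Order of $\mathcal E$ |
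|---|---|
| $K\le L$ | $K$ |
| $L\le K\le1/\epsilon$ | $L$ |
| $1/\epsilon\le K\le\epsilon^{-d^2}$ | $\sqrt{L\log K}$ |
| $K\ge\epsilon^{-d^2}$ | $dL$ |

In the first two, a halfspace in any dimension needs only as many epiphanies as a one-dimensional threshold. An epiphany is worth just $O(1)$ labels only when $K=\epsilon^{-\Omega(d^2)}$.

The upper bound rests on the following lemma, proved in Appendix A. It applies from any state of the oracle, since open regions can be merged into $\mathbb U^0$.

**Lemma 2** (Dimension Collapse). *Alg. 1 makes $O(t/\beta)+d(2^tK)^{O(1)}$ queries in expectation. With probability at least $1-2^{-t}$, it returns $F$ with $\dim F\le\ell$ and $\operatorname{dist}(w^*,F)\le2^{-t}$.*

*Proof of Theorem 1.* The lower bound is proved in Section 5. Theorem 3 below gives $Q=O(dL+\min\{K,dL\}/\beta)$, which also covers $K\le L$. It remains to attain the third term of $\mathcal E$ when $K>L$. We do so in expectation, with failure probability at most $1/8$. Stopping at eight times the expected number of queries then completes the proof.

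Suppose $L\le\log K$. Run Alg. 1 with $t=10+\lceil\sqrt{L\log K}\rceil$, so that $t\ge L+10$, $2^t\le2^{11}K$ and $\ell L\le2t$. When it succeeds, the normalized projection $w'$ of $w^*$ onto $F$ has error at most $\epsilon/2$, and $h_{w'}=h_{w^*}$ on $F$.

Now learn $w'$ to error $\epsilon/2$ by running Alg. 2 inside $F$ with forced labels. (If $\dim F=1$, one label suffices.) By Theorem 3 with $\beta=1$, some $N=O(\ell L)$ correct labels suffice with probability $19/20$. Each forced point has density $O(1/\epsilon)$ relative to the Gaussian on $F$. With probe radius $c\epsilon/N$, all $N$ labels are therefore correct with probability $19/20$. The total expected cost is $O(t/\beta)+d(2K)^{O(1)}$.

Suppose instead that $\log K<L<K$. Take $t=10+\lceil\log K\rceil$, so that $\ell=1$. One call to Alg. 1, and one forced label to orient the line $F$, give a unit vector $w$ with $\tan\angle(w,w^*)\le2^{-t/2}$.

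Each further call improves a bound $\tan\angle(w,w^*)\le r\le1$ by a factor $2^{-t/2}$, as follows. Write $w^*\propto w+ru$ with $u\perp w$ and $|u|\le1$. Run Alg. 1, replacing each query $x$ by $Ax$, where $A=I-(1-r)ww^\top$. This is an instance with regions $A^{-1}\mathbb U^k$ and target proportional to $w+u$. The returned line makes an angle at most $\pi/3$ with $w$, so it is spanned by some $w+u'$ with $u'\perp w$ and $|w+u'|\le2$. Then
$$|u-u'|\le|(w+u)\wedge(w+u')|\le2\sqrt2\cdot2^{-t}.$$
Hence $\tan\angle(w+ru',w^*)\le4r2^{-t}\le r2^{-t/2}$.

After $\lceil2L/t\rceil\le L$ calls the error is at most $\epsilon$. The failure probability is at most $L2^{-t}\le2^{-10}$, and the expected cost is $O(L/\beta)+dL(2K)^{O(1)}$. $\square$

## 4 The General Case

For moderate $\beta$, the polynomial overhead of Alg. 1 matters. We turn to margin-based active learning [Balcan et al., 2007, Balcan and Long, 2013], which needs $O(dL)$ labels from a perfect oracle. Like the EPICAL algorithm of Huang et al. [2016], Alg. 2 maintains a version space and ignores abstentions. It takes neither $K$ nor $\beta$ as input. What is new is its analysis.

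---

**Algorithm 2** Band-EPICAL

1. Let $\mathbb V$ be the unit sphere.
2. For each phase $j=0,\dots,\lceil L\rceil-1$:
   - Set $r=2^{1-j}$, pick any $w_j\in\mathbb V$, and let $B=\{x:|w_j\cdot x|\le5r\}$.
   - While $\operatorname{diam}\mathbb V>r/2$, query $x\sim D\triangleq\gamma(\cdot\mid B)$. If a label $y$ is returned, set $\mathbb V\leftarrow\{w\in\mathbb V:y\,w\cdot x\ge0\}$.
3. Return $h_w$ for any $w\in\mathbb V$.

---

**Theorem 3** (Query Complexity Bound). *Alg. 2 always returns a hypothesis of error at most $\epsilon$. Its expected number of queries is $O(dL+\min\{K,dL\}/\beta)$. With probability at least $3/4$, the number of queries is*
$$O\left(dL+\sqrt{\frac{KdL}{\beta}}+\frac{L\log(2K)}{\beta}\right).$$

The labels that the learner receives may come from a tiny fraction of the regions. The key ingredient is that about $\log K$ *randomly chosen* regions already resemble the whole distribution in all directions at once, whatever the dimension.

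Fix a phase. Let $S\triangleq\{x:0<w^*\cdot x\le r/8\}$ and $\nu\triangleq\gamma(\cdot\mid S)$. Unlike $D$, the measure $\nu$ does not depend on the run, and its projection onto $w^{*\perp}$ is standard Gaussian. Since $\gamma(B)\le5r$ and $\gamma(S)\ge r/24$,
$$D\ge\tfrac1{120}\,\nu|_B,\tag{1}$$
where $\nu|_B$ denotes restriction without normalization.

A *cap* is a set $\{x:v\cdot x\ge1\}$, where $v\perp w^*$ is a unit vector. Define
$$\phi(z)\triangleq\min\{1,(z-1)_+\},\qquad\psi(z)\triangleq\min\{1,(|z|-3)_+\}.$$
Because $|w_j-w^*|\le r$, some unit $u\perp w^*$ satisfies $|w_j\cdot x|\le r/8+r|u\cdot x|$ on $S$. Thus $\psi(u\cdot x)=1$ on $S\setminus B$, and for all $x\in S$,
$$\mathbb 1(x\in B,\ v\cdot x\ge1)\ \ge\ \phi(v\cdot x)-\psi(u\cdot x).\tag{2}$$
The Gaussian mean of $\phi$ is at least $0.07$, and that of $\psi$ is at most $0.003$. So the right side of (2) has $\nu$-integral at least $0.067$.

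Call a measure on $S$ *spread* if its total mass is at most $2$ and every cap has mass at least $0.04$.

**Lemma 4.** *Let $\rho$ be spread. Suppose that from some time on, given the past, each query of the phase lies in any given set $A$ and is answered with probability at least $a\rho(A)$. Then the phase ends after $O(d/a)$ further queries in expectation.*

*Proof.* By thinning, each query is independently, with probability at least $0.04a$, an answered draw from the normalization of $\rho$. Every cap has probability at least $0.02$ under that distribution. By the VC bound, $O(d)$ draws in expectation hit every cap.

Once this happens, $-w^*\notin\mathbb V$. If $\mathbb V$ contained a point farther than $r/4$ from $w^*$, then by spherical convexity it would contain some $w=w^*\cos\theta-v\sin\theta$ at distance exactly $r/4$, with $v\perp w^*$ a unit vector. Here $\sin\theta\ge r/5$. A positive example $x\in S$ with $v\cdot x\ge1$ then has $w\cdot x\le r/8-r/5<0$, a contradiction. So $\operatorname{diam}\mathbb V\le r/2$. $\square$

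The next lemma is proved in Appendix B, using Talagrand's transportation inequality.

**Lemma 5** (Random Regions). *Write the standard Gaussian measure of any dimension as a mixture $\sum_{k=0}^Kp_k\gamma_k$. Let $m\geq1$, and let $\xi_k$ be independent Bernoulli variables with positive means $\pi_k\ge1-e^{-mp_k}$. Put $\eta_k\triangleq p_k(\xi_k/\pi_k-1)$ and fix $s\in(0,1]$.*

*(a) If $Z$ is 1-Lipschitz in each $\eta_k$, then $\Pr\{Z>\mathbf EZ+s\}\le e^{-ms^2/6}$.*

*(b) There is $C_s$, depending only on $s$, such that for $m\ge C_s\log(2K)$ and $f\in\{\phi,\psi\}$,*
$$\mathbf E\sup_{|v|=1}\Big|\sum_k\eta_k\int f(v\cdot z)\,d\gamma_k(z)\Big|\le s.$$

*Proof of Theorem 3.* The target never leaves $\mathbb V$, whose final diameter is at most $2\epsilon$. Since $\operatorname{err}(h_w)\le|w-w^*|/2$, the output is correct. Set $s=0.004$.

*The bound $dL/\beta$.* By (2), $\nu|_B$ is spread. Every query that comes up heads is answered, so by (1) Lemma 4 applies with $a=\beta/120$.

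*The bound $dL+K/\beta$.* In each phase, wait until the closed regions have $D$-mass at most $s/120$. Each query during a wait opens a region with probability at least $\beta s/120$, so all waits together take $O(K/\beta)$ queries in expectation. After the wait, the restriction of $\nu|_B$ to open regions is spread, and Lemma 4 applies with $a=1/120$.

*The last bound.* If $K\le L$ or $K>dL/\beta$, it follows from the previous two by Markov's inequality. Otherwise let
$$n_0=\big\lceil\sqrt{dL/(\beta K)}\big\rceil\le2\sqrt{dL/(\beta K)},\qquad m=C\log(2K).$$
Give each region its own infinite sequence of coins, and let $G_k$ be the position of its first heads. Let $N_k$ count the queries made in $\mathbb U^k$ since the run began. For a given phase, define
$$p_k=\nu(\mathbb U^k),\quad n_k=\max\{n_0,\lceil mp_k/\beta\rceil\},\quad\xi_k=\mathbb 1(G_k\le n_k),\quad\pi_k=\mathbf E\xi_k.$$
The quotas $n_k$ are deterministic, and $\pi_k\ge1-e^{-\beta n_k}$. Hence Lemma 5 applies to the projection of $\nu$ onto $w^{*\perp}$, and $1/\pi_k\le1+1/(\beta n_0)$.

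Call region $k$ *unripe* while $N_k<n_k$. In each phase, wait until the unripe regions have $D$-mass at most $s/120$, or until the phase ends. Over the whole run, at most $(K+1)n_0$ queries hit a region with $N_k<n_0$. In any one phase, at most $mp_k/\beta$ other queries hit region $k$ while it is unripe. Each query during a wait hits an unripe region with probability at least $s/120$. So the waits have total expected length
$$O(Kn_0+Lm/\beta).\tag{3}$$

Consider the inverse-probability-weighted measure [Horvitz and Thompson, 1952]
$$\hat\nu\triangleq\sum_k\frac{\xi_k}{\pi_k}\,\nu|_{\mathbb U^k}.$$
By Lemma 5, except with probability $3e^{-ms^2/6}$, its total mass is at most $1+s$, and it integrates $\phi(v\cdot x)$ and $\psi(v\cdot x)$ to within $2s$ of $\nu$ for every unit $v\perp w^*$. By (2), $\hat\nu|_B$ then gives every cap mass at least $0.067-4s$.

Suppose the phase outlasts its wait, and condition on the queries made and coins tossed up to the end of the wait. Let $W$ be the mass that $\hat\nu|_B$ gives to the regions that are then closed. A closed region with $\xi_k=1$ is unripe. For closed regions, the variables $\xi_k'=\mathbb 1(G_k-N_k\le n_k)\ge\xi_k$ are independent with means $\pi_k$, by memorylessness. Thus
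$$W\le\sum_{k\text{ closed and unripe}}\nu(\mathbb U^k\cap B)\,\frac{\xi'_k}{\pi_k}.$$
The right side has conditional mean at most $s$ by (1). Since $\nu(\mathbb U^k\cap B)\le p_k$, Lemma 5(a) gives $W\le2s$ except with probability $e^{-ms^2/6}$.

Let $\rho$ be the restriction of $\hat\nu|_B$ to the open regions, which is determined by the history. As $0.067-6s>0.04$, it is spread outside the failure events above. Over all $\lceil L\rceil\le K$ phases, those events have probability at most $4Ke^{-ms^2/6}\le1/8$.

Whenever $\rho$ is spread, Lemma 4 applies with $1/a=120(1+1/(\beta n_0))$. The remainders of these phases therefore have total expected length $O(dL+dL/(\beta n_0))$. Add (3), substitute $n_0$, and apply Markov's inequality with failure probability $1/8$. $\square$

**Corollary 6.** *Define*
$$\Phi(\lambda)\triangleq dL+\min\left\{\frac K\beta,\ \frac{dL}\beta,\ \sqrt{\frac{KdL}\beta}+\frac{\lambda L}\beta\right\}.$$
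*Then $c\,\Phi(1)\le Q\le C\,\Phi(\log2K)$ for all parameters. If $\beta dL\le K\le dL/\beta$ and $\beta Kd\ge L\log^2(2K)$, then $Q=\Theta(\sqrt{KdL/\beta})$.*

The upper bounds follow from Theorem 3, and the lower bounds are proved next. For example, fix $\epsilon$ and let $K=d=1/\beta$. Both strategies of Section 1 cost order $d^2$, whereas $Q=\Theta(d^{3/2})$.

## 5 Lower Bounds

We use three partitions: one nested around the target, one into small cells, and one random. Throughout, fix a learner with $n=Q$ queries and success probability at least $3/4$.

**Lemma 7** (Nested Regions). *$Q\ge\ell/(8\beta)$, where $\ell=\min\{K,\lfloor L\rfloor-2\}$.*

*Proof.* Points whose first two coordinates vanish form $\mathbb U^0$. For any other $x$, let $\pi\tau(x)\in[0,\pi)$ be the polar angle of these two coordinates, modulo $\pi$. Use $\ell$ fair bits to select nested dyadic intervals $[0,1)=I_0\supset\dots\supset I_\ell$. With $\tau^*$ the midpoint of $I_\ell$, set $w^*=(-\sin\pi\tau^*,\cos\pi\tau^*,0,\dots,0)$. Let $\mathbb U^j=\{\tau\in I_{j-1}\setminus I_j\}$ for $j<\ell$, and $\mathbb U^\ell=\{\tau\in I_{\ell-1}\}$.

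Whenever $\mathbb U^j$ opens, disclose the first $j$ bits, and let $b$ be the number disclosed so far. These bits determine $\mathbb U^1,\dots,\mathbb U^b$ and their labels. While $b<\ell$, a query with $\tau(x)\in I_b$ returns $\bot$ unless it comes up heads. In that case, bits are disclosed until one differs from the corresponding digit of $\tau(x)$, or none remain. This discloses at most two bits in expectation. The undisclosed bits thus stay uniform, and at the end $\mathbf Eb\le2\beta n$.

Distinct targets disagree on mass at least $2^{-\ell}\ge4\epsilon$. So the learner succeeds with conditional probability at most $1/2$ when $b<\ell$. Hence $3/4\le1/2+2\beta n/\ell$. $\square$

The other two bounds adapt the counting argument of Kulkarni et al. [1993]. Let $w^*$ be uniform on the unit sphere $\mathbb S^\ell$ of the first $\ell+1$ coordinates. The targets for which a fixed classifier $h$ has error at most $\epsilon$ lie within angle $2\pi\epsilon$ of any one of them. Therefore
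$$\Pr\{\operatorname{err}(h)\le\epsilon\}\le(2\pi\epsilon)^\ell\le2^{-\ell L/2}.\tag{4}$$

**Lemma 8** (Small Cells). *If $1\le\ell\le d-1$ and $\log K\ge2\ell^2L$, then $Q\ge\ell L/(8\beta)$. This holds even if the learner knows the partition.*

*Proof.* Let $r=2^{-\ell L/2}$. Partition $\mathbb S^\ell$ into the Voronoi cells of an $r$-net of size at most $(3/r)^{\ell+1}\le K$. Assign $x$ to a region according to the direction of its first $\ell+1$ coordinates, and to $\mathbb U^0$ if they vanish. A cell with center $z$ has a constant label unless $|w^*\cdot z|\le r$, which has probability at most $r\sqrt{\ell+1}$.

Let $m=\lfloor\ell L/4\rfloor$. Fix the learner's randomness and the first $n$ coins, and suppose at most $m$ are heads. Imagine an oracle that is handed one bit whenever a cell opens, and gives the entire cell that label. Over all bit strings, the learner has at most $2^m$ outputs and opens fewer than $2^m$ cells. Neither list depends on $w^*$.

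If every listed cell has a constant label, then the true run is one of the imagined runs. By (4), the learner succeeds with conditional probability at most
$$2^m\,r\,(\sqrt{\ell+1}+1)\le2^{-5\ell}(\sqrt{\ell+1}+1)<1/8.$$
More than $m$ heads occur with probability at most $4\beta n/(\ell L)$. Hence $3/4\le1/8+4\beta n/(\ell L)$. $\square$

**Lemma 9** (Random Partition). *$Q\ge c\,dL$ and $Q\ge c\min\{dL/\beta,\sqrt{KdL/\beta}\}$.*

*Proof.* Let $w^*$ be uniform on $\mathbb S^{d-1}$. Tile $\mathbb R^d$ by cubes of side $r$, and assign each cube an independent uniform region from $\{1,\dots,K\}$. Compare this with an ideal oracle that assigns the $i$-th distinct query an independent uniform region $k_i$. The runs can be coupled until two distinct queries share a cube. In the ideal run this has probability tending to zero as $r\to0$. So the learner succeeds against the ideal oracle with probability at least $3/4$.

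Let $N$ count the indices $i\le n$ such that $k_i=k_{i'}$ for some $i'\le n$ whose coin is heads, allowing $i'=i$. Then
$$\mathbf EN\le\min\{n,\ \beta n+\beta n^2/K\}.$$
Fix the $k_i$, the coins and the learner's randomness, all independent of $w^*$. At most $N$ distinct points are ever labeled, even with repeated queries, so there are at most $2^N$ possible outputs. If $N\le(d-1)L/4$, then (4) bounds the success probability by $1/32$. Markov's inequality gives $\mathbf EN\ge(d-1)L/8$, and both claims follow. $\square$

*Proof of the lower bounds in Theorem 1 and Corollary 6.* If $\log K<2L$, then $\mathcal E\le\min\{K,\sqrt3L\}$, and Lemma 7 gives Theorem 1. Otherwise apply Lemma 8 with $\ell=\min\{d-1,\lfloor\sqrt{(\log K)/(2L)}\rfloor\}$, for which $\ell L\ge c\mathcal E$.

For Corollary 6, Lemma 9 supplies the term $dL$. If $K\le L$, Lemma 7 supplies $K/\beta$. If $K>L$, it supplies $L/\beta$, which we add to the second bound of Lemma 9. That second bound also gives the last assertion of the corollary. $\square$

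## 6 Discussions

For halfspaces, most of the labeler's uncertainty never has to be resolved, because a few unlocked regions carry information about all the rest. Since the learner chooses its own queries, the Gaussian marginal enters the bounds on $Q$ only through the error metric. They extend, with different constants, to any marginal under which two halfspaces disagree on a mass within constant factors of their angle.

Several questions remain. Corollary 6 leaves a factor of $\log 2K$ in one term. Theorem 1 removes it for small $\beta$, but we do not know whether it can be removed everywhere. Alg. 1 is given $K$ and $\beta$, and simulating its probes from a stream consumes exponentially many unlabeled examples. Alg. 2 needs only $O(1/\epsilon)$ unlabeled examples per query, but we make no efficiency claim for its diameter test. It would be interesting to know whether $\sqrt{\log K}$ epiphanies still suffice with a pool of polynomial size, or with noisy labels.

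## A Additional Proofs for Section 3

*Proof of Lemma 2.* The query count follows from the parameters of Alg. 1. We exclude events of total probability $9\delta<2^{-t}$.

For an arc, call the two nodes at the true sign change its *left* and *right* nodes. Their index depends only on $(w^*\cdot g,w^*\cdot g')$, which is independent of the components of $g,g'$ in $w^{*\perp}$. So the projection of the left node onto $w^{*\perp}$ is standard Gaussian.

*Probes are accurate.* Except with probability $(M+1)T\zeta=\delta$, no node of any arc is within $\zeta$ of the boundary. Then every answered probe returns the label of its node. Step 1 finds the left and right nodes of its arc, and Step 3 records only left nodes.

*Many nodes are recorded.* Say an arc *has type* $(k,k')$ if a probe of its left node lands in $\mathbb U^k$ with probability at least $\alpha$, and a probe of its right node lands in $\mathbb U^{k'}$ with probability at least $\alpha$. An arc may have several types. A type is *rare* if a random arc has it with probability below $q$. The first arc has some rare type with probability at most $(K+1)^2q\le\delta$.

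At each node of Step 2, some probe comes up heads, except with probability $\delta$. The first such probe has the distribution of an ordinary probe. It lands in a region of probe probability below $\alpha$ with probability at most $(K+1)\alpha\le\delta$. Excluding another $4\delta$, we obtain a type $(k,k')$ that is not rare and whose regions are both open.

Given the history so far, each arc of Step 3 independently has this type and receives probes in $\mathbb U^k$ and $\mathbb U^{k'}$ at the respective nodes with probability at least $(1-2e^{-3})q\ge0.9q$. Those probes are answered. By Hoeffding's inequality, at least $qM/2$ nodes are recorded, except with a further probability $\delta$.

*The target is close to $F$.* For an arc let $R^2=(w^*\cdot g)^2+(w^*\cdot g')^2$. Its left node satisfies $|w^*\cdot x|\le\pi R/T$. Since $\mathbf Ee^{R^2/4}=2$, the sum of $e^{R^2/4}$ over the $M$ arcs is at most $2M/\delta$, except with probability $\delta$. By Jensen's inequality, the average of $R^2$ over recorded arcs is then at most
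$$4\ln\frac4{\delta q}=4\ln(1600\cdot4^tK^2)\le8t^2,$$
using $t\ge10$ and $\log K\le t^2$. Hence $w^{*\top}\Sigma w^*\le8\pi^2t^2/T^2\le2^{-12t}$. All eigenvalues on $F^\perp$ exceed $2^{-10t}$, so $\operatorname{dist}(w^*,F)\le2^{-t}$.

*The dimension of $F$ is small.* Put $\lambda=2^{-5t}$. For an $\ell$-dimensional subspace $H\subseteq w^{*\perp}$ with orthogonal projection $P_H$, define
$$A_H\triangleq\{x:|P_Hx|^2\le2\ell\lambda^2\}.$$
By the Chernoff bound $\Pr\{\chi^2_\ell\le u\ell\}\le(eu)^{\ell/2}$, a random left node lies in $A_H$ with probability at most
$$(3\lambda)^\ell<2^{-4\ell t}\le\frac{2^{-t}}{320K^2}=\frac q8.$$
Here we used $2^{\ell t}\ge\max\{K,2^t,320\}$.

A class defined by one polynomial inequality of bounded degree with $D$ real parameters has VC dimension $O(D)$ [Goldberg and Jerrum, 1995]. The sets $A_H$ thus have VC dimension $O(d\ell)$. By the VC bound, except with probability $\delta$, every $A_H$ contains fewer than $qM/4$ of the $M$ left nodes.

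If $\dim F>\ell$, choose an $\ell$-dimensional $H\subseteq F\cap w^{*\perp}$. The average of $|P_Hx|^2$ over recorded nodes is $\operatorname{tr}(P_H\Sigma)\le\ell\lambda^2$. At least half of them, and so at least $qM/4$ left nodes, lie in $A_H$. This is a contradiction. $\square$

## B Additional Proofs for Section 4

*Proof of Lemma 5.* Discard indices with $p_k=0$. The variable $\eta_k$ has mean zero. It equals $-p_k$ with probability at most $e^{-mp_k}$, and otherwise equals $p_k(1-\pi_k)/\pi_k\le1/m$. Consequently
$$\mathbf E|\eta_k|\le2p_k,\qquad\mathbf E\eta_k^2\le p_k/m.\tag{5}$$

(a) For $|\lambda|\le m/2$, considering the two values separately gives
$$\mathbf E\big[\eta_k^2e^{|\lambda\eta_k|}\big]\le e^{1/2}p_k/m+p_k^2e^{-mp_k/2}\le3p_k/m.$$
Since $e^z\le1+z+z^2e^{|z|}/2$, we get $\mathbf Ee^{\lambda\eta_k}\le\exp(3\lambda^2p_k/(2m))$.

As $\eta_k$ takes at most two values, the $k$-th Doob martingale difference of $Z$ has the form $c_k\eta_k$, with $c_k\in[-1,1]$ determined by the earlier coordinates. Hence $\mathbf Ee^{\lambda(Z-\mathbf EZ)}\le\exp(3\lambda^2/(2m))$. Apply Markov's inequality with $\lambda=ms/3$.

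(b) Talagrand [1996] showed that any probability measure $\mu$ can be coupled with a standard Gaussian vector $g$ so that $g+a\sim\mu$ and $\mathbf E|a|^2\le2\,\mathrm{KL}(\mu\|\gamma)$. The density of $\gamma_k$ relative to the Gaussian is at most $1/p_k$. Drawing $g$ once, and then each displacement conditionally on $g$, we obtain
$$g+a_k\sim\gamma_k,\qquad\mathbf E|a_k|^2\le2\ln(1/p_k).$$
We take these vectors independent of the $\eta_k$.

Let $\bar a_k=a_k\mathbb 1(|a_k|\le R)$, where $R^2=8\ln(K+1)/s$. Since $0\le f\le1$, the expectation in the lemma is at most
$$\mathbf E\sup_{|v|=1}\Big|\sum_k\eta_kf(v\cdot g+v\cdot\bar a_k)\Big|+\sum_k\mathbf E|\eta_k|\,\Pr\{|a_k|>R\}.\tag{6}$$
By (5) and Markov's inequality, the second term is at most $4R^{-2}\sum_kp_k\ln(1/p_k)\le s/2$.

For the first term, condition on $g$ and the $a_k$. The function $f$ is constant on $(-\infty,-4]$ and on $[4,\infty)$. Clipping the common offset $v\cdot g$ to a number $b\in[-R-4,R+4]$ therefore changes no summand. Take the supremum over all such $b$ as well, and symmetrize with independent signs $\sigma_k$, at the cost of a factor $2$.

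The contraction principle [Ledoux and Talagrand, 1991, Theorem 4.12] states that
$$\mathbf E\sup_{z\in A}\Big|\sum_k\sigma_k\varphi_k(z_k)\Big|\le2\,\mathbf E\sup_{z\in A}\Big|\sum_k\sigma_kz_k\Big|$$
for bounded $A$ and 1-Lipschitz functions $\varphi_k$ vanishing at zero. Apply it conditionally on the $\eta_k$, with $z_k=\eta_k(b+v\cdot\bar a_k)$ and $\varphi_k(z)=\eta_kf(z/\eta_k)$, omitting indices with $\eta_k=0$. By (5), the first term of (6) is at most
$$4(R+4)\,\mathbf E\Big|\sum_k\sigma_k\eta_k\Big|+4\,\mathbf E\Big|\sum_k\sigma_k\eta_k\bar a_k\Big|\le\frac{4(2R+4)}{\sqrt m}.$$
This is at most $s/2$ once $m\ge C_s\log(2K)$. $\square$
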